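\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\DRegret}{\text{D-}\mathrm{Regret}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Min}{\textup{\textsc{Min}}}
\newcommand{\Refine}{\textup{\textsc{Refine}}}
\newcommand{\Probe}{\textup{\textsc{Probe}}}
\newcommand{\Track}{\textup{\textsc{Track}}}

\title{Bandit Online Submodular Minimisation\\ with Dynamic Regret Linear in the Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

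\begin{abstract}
We study how closely the minimiser of a changing submodular function can be followed when the only feedback is the cost of the one subset played in each round. The costs are defined on subsets of $n$ elements, are bounded by $M$, and change by at most $V$ per round. Existing bandit methods guarantee a loss per round that is of order $V^{1/3}$ or that grows with the path length of the minimiser. We give a deterministic polynomial-time algorithm with dynamic regret $O\big(n^5\log^2n\,(M+VN)\big)$ over $N$ rounds, however often the minimiser moves. The linear dependence on the drift is optimal, since every algorithm has regret $\Omega(n^2VN)$ for small $V$. The algorithm keeps $\widetilde O(n^2)$ bits of memory, and this is also optimal up to logarithms: every algorithm with at most $n^2/32$ bits has regret $\Omega(N\sqrt{MV}/n)$. Methods that store a single iterate, such as zeroth-order descent on the Lov\'asz extension, therefore cannot attain the optimal rate. If $V$ is unknown, the linear rate is kept at an additive cost of order $M\sqrt N$.
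\end{abstract}

\section{Introduction}\label{sec:intro}

A set function is submodular if an element adds no more to a larger set than it adds to a smaller one. Cut functions, coverage functions and entropies have this property, and every such function can be minimised in polynomial time from its values \citep{gls1981,fujishige2005}. When the function is the running cost of a system, however, a value is obtained only by operating the system with that subset. Each evaluation then has to be paid for, and the function changes while it is being measured.

We study the following tracking problem. In round $k=0,1,\dots,N$ a decision maker plays one subset $S_k$ of $n$ elements, pays $f_k(S_k)$, and learns only this number. The functions $f_k$ are submodular, take values in $[-M,M]$, and change by at most $V$ from one round to the next. We call $V$ the \emph{drift}. The \emph{dynamic regret} is the total amount paid in excess of the minimum of each round. We ask whether the regret per round can be made proportional to $V$, with a factor polynomial in $n$. In the language of control, we ask for a finite and polynomial gain from the drift to the tracking error.

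\citet{hazan2012} introduced bandit submodular minimisation and proved a static regret bound of order $N^{2/3}$, and \citet{ito2022} gave gap-dependent bounds. Convex bandit algorithms applied to the Lov\'asz extension reduce the static regret to order $\sqrt N$ \citep{fokkema2024,bakhtiari2026}. \citet{farzin2026} raised the problem of tracking a moving minimiser. When all of its plays are counted, their two-point method has dynamic regret $O\big((1+\sqrt{P^\ast_N})N^{2/3}\big)+2V(N+1)$ for small $V$, where $P^\ast_N$ is the path length of the minimisers. We show that the first term can be removed altogether. To do so we bound the drift between any two consecutive plays, as in their numerical example, whereas their analysis bounds it only within each pair of plays. Some such strengthening is necessary (Remark~\ref{rem:pairs}).

Under our assumption, the non-stationary convex bandit method of \citet{liu2025} gives a regret of order $V^{1/3}$ per round. This exponent is optimal for noisy observations \citep{krishnamurthy2021}, and rounding by a random threshold introduces noise even when the costs are observed exactly. Two elementary strategies make use of exact observations. Solving the problem afresh at regular intervals loses order $\sqrt{MV}$ per round, up to logarithms and a polynomial in $n$. Playing the set whose last observed cost, less $V$ times the age of that observation, is smallest has regret $O(2^n(M+VN))$. The first has the wrong rate and the second an exponential gain. If only the total variation is bounded, a square root is unavoidable even for finitely many deterministic arms \citep{zhang2026}.

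Our algorithm maintains a nested sequence of \emph{ring families}, that is, families closed under union and intersection. The family at scale $\delta$ contains all minimisers for about $\delta/V$ rounds, and each of its members is within $O(n^2\delta)$ of optimal. It is recomputed by playing only members of the family at scale $2\delta$. The cost of a recomputation and the time for which it remains valid are then both proportional to $\delta$. An amortised argument removes the dependence on the number of scales.

Several ingredients are classical. Shrinking a ring family by implications of the form ``every minimiser containing $a$ contains $b$'' underlies strongly polynomial algorithms for the offline problem \citep{iff2001,lsw2015,dvz2021}. \citet{devanur2013} approximate submodular functions by directed cuts within a factor $n^2/4$. We use the subadditivity argument behind their result, and our lower bounds use the bipartite test sets of their tightness example. Setting an arm aside for a time proportional to its gap is the principle of \citet{krishnamurthy2021}; see also \citet{slivkins2008}. Memory lower bounds are known for the query complexity of convex optimisation \citep{marsden2022,blanchard2023}. Ours concerns regret, and it rests on the standard entropy bound for the index problem \citep{knr1999}.

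\paragraph{Contributions.}
We prove the following results.
\begin{itemize}
\item A deterministic polynomial-time algorithm with one play per round has dynamic regret $O\big(n^5\log^2n\,(M+VN)\big)$ (Theorem~\ref{thm:main}). To our knowledge, this is the first bound that is linear in the drift and polynomial in $n$. It involves neither the path length nor any logarithm of $N$ or $1/V$. Without knowledge of $V$, the term $M$ becomes $M\sqrt N$, up to logarithms (Theorem~\ref{thm:unknown}).
\item For small $V$, every algorithm has regret $\Omega(n^2VN)$, already for cut functions (Theorem~\ref{thm:lower}(i)). The optimal gain thus lies between order $n^2$ and order $n^5\log^2n$. We do not determine its exact order.
\item The memory needed for a linear rate is quadratic in $n$, up to logarithms. With at most $n^2/32$ bits, the regret is $\Omega(N\sqrt{MV}/n)$ (Theorem~\ref{thm:lower}(ii)). This applies to finite-precision implementations of the methods of \citet{hazan2012} and \citet{farzin2026}, under any tuning.
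\end{itemize}

\paragraph{Notation.}
Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. The symbol $\subset$ allows equality, $\chi_S$ is the indicator vector of $S$, and $\inner{\cdot}{\cdot}$ is the Euclidean inner product. The letter $C$ and the symbols $O$ and $\Omega$ stand for absolute constants, and $\widetilde O$ also hides logarithms.

\section{Preliminaries}\label{sec:prelim}

This section fixes the model and collects the facts on ring families and cutting planes that we need.

\subsection{Problem Formulation}

The costs $f_0,\dots,f_N:2^{[n]}\to[-M,M]$ are submodular and are fixed before play begins. They have \emph{drift at most $V$} if
\begin{equation}\label{eq:drift}
|f_{k+1}(S)-f_k(S)|\le V\qquad\text{for all } S\subset[n]\text{ and all } k.
\end{equation}
There is one play per round, and every play is counted. For convenience we set $f_k=f_N$ for $k>N$.

\begin{definition}[Gap and dynamic regret]
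The \emph{gap} of a set in round $k$ and the \emph{dynamic regret} are
\[
\gap_k(S)=f_k(S)-\min_{T\subset[n]}f_k(T),\qquad \DRegret_N=\sum_{k=0}^N\gap_k(S_k).
\]
\end{definition}

By \eqref{eq:drift}, each gap changes by at most $2V$ per round. We measure memory by what is carried from one round to the next.

\begin{definition}[Memory]\label{def:memory}
An algorithm \emph{keeps $\beta$ bits} if it has the form
\[
S_k=\varphi_k(\zeta_k,\omega),\qquad \zeta_{k+1}=\psi_k(\zeta_k,o_k,\omega),\qquad \zeta_k\in\{0,1\}^\beta,
\]
where $o_k$ is the observed cost, $\zeta_0$ is fixed, $\omega$ is a random seed independent of the costs, and the maps $\varphi_k,\psi_k$ are arbitrary.
\end{definition}

The clock, the randomness and all computation within a round are free in this definition.

\subsection{Submodular Functions and Ring Families}

\begin{definition}
A function $F:2^{[n]}\to\R$ is \emph{submodular} if $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$ for all $S,T\subset[n]$. A \emph{ring family} is a nonempty family $\cL\subset2^{[n]}$ that is closed under union and intersection.
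\end{definition}

Let $D_0(\cL)$ be the smallest member of $\cL$. If $a\in[n]$ lies in some member, let $D_a(\cL)$ be the smallest member containing $a$. Let $I(\cL)$ consist of $0$ and these elements $a$. Each $S\in\cL$ is the union of the sets $D_a(\cL)$ with $a\in S\cup\{0\}$, so these sets describe $\cL$. We put
\[
h_k(\cL)=\sum_{a\in I(\cL)}\gap_k\big(D_a(\cL)\big).
\]
The elements that lie in some but not all members split into \emph{atoms}, two elements being in the same atom if $D_a(\cL)=D_b(\cL)$. Each member is the union of $D_0(\cL)$ and some atoms, and a maximal chain in $\cL$ adds one atom at a time \citep{fujishige2005}.

\begin{lemma}[Standard bounds]\label{lem:basic}
Let $\cL$ be a ring family and $S\in\cL$. Then \emph{(i)} $\gap_k(S)\le h_k(\cL)$, and \emph{(ii)} for every submodular $F$ and every maximal chain $A_0\subsetneq\dots\subsetneq A_d$ in $\cL$,
\[
F(S)\ge F(A_0)+\sum_{l:\,A_l\setminus A_{l-1}\subset S}\big(F(A_l)-F(A_{l-1})\big).
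\]
\end{lemma}

Item~(ii) is the subgradient inequality for the extension of \citet{lovasz1983}, restricted to $\cL$.

\subsection{Cutting Planes}

We use the volumetric cutting-plane method in the following form.

\begin{lemma}[\citealp{vaidya1996}]\label{lem:vaidya}
There is a deterministic procedure that, given $d\ge1$ and $\rho\in(0,\frac12]$, proposes points $x_1,x_2,\ldots\in\R^d$ and receives after each $x_t$ an arbitrary nonzero reply $g_t\in\R^d$. It stops after $O(d\log(d/\rho))$ proposals and polynomially many arithmetic operations. At that time the set $\{y\in[0,1]^d:\inner{g_t}{y-x_t}\le0\text{ for all }t\}$ contains no Euclidean ball of radius $\rho$.
\end{lemma}

\section{Main Results}\label{sec:main}

We describe the algorithm and then state the upper and lower bounds. The proofs are in Appendix~\ref{app:proof}.

\subsection{Subroutines and Algorithm}

The first subroutine minimises over a ring family from inexact values, without playing any set outside the family.

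\begin{lemma}[Minimisation inside a ring family]\label{lem:min}
Let $\cL$ be a ring family and $\theta\in(0,1)$. There is a deterministic polynomial-time procedure $\Min(\cL,\theta)$ that makes $O(n^2\log(n/\theta))$ plays, all in $\cL$, and returns the played set $R$ with the smallest reported value. If every reported value is within $\eta$ of the value of a submodular function $F$, then
\[
F(R)\le\min_{\cL}F+\theta\Big(\max_{\cL}F-\min_{\cL}F\Big)+2(n+1)\eta .
\]
\end{lemma}

Let $\theta_0=1/(144(n+1)^3)$. Let $Q=O(n^2\log n)$ be an integer that is at least $4n+4$ and bounds the number of plays of $\Min(\cdot,\theta_0)$. We set
\begin{equation}\label{eq:scales}
q=(n+2)Q,\qquad \delta_j=2^{j+4}(n+1)qV,\qquad J=\min\{j\ge1:\delta_j\ge2M\}.
\end{equation}
At scale $\delta$, the algorithm maintains the following property.

\begin{definition}[Tight family]\label{def:tight}
A ring family $\cL$ is \emph{$\delta$-tight in round $k$} if, with $D_a=D_a(\cL)$,
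\begin{enumerate}
\item[(T1)] $\cL$ contains every minimiser of $f_k$;
\item[(T2)] $f_k(D_a)\le f_k(S)+2\delta\,|S\setminus D_a|$ for all $a\in I(\cL)$ and all $S\in\cL$ with $D_a\subset S$;
\item[(T3)] $\gap_k(D_a)\le4n\delta$ for all $a\in I(\cL)$.
\end{enumerate}
\end{definition}

By (T3) and Lemma~\ref{lem:basic}(i), every member of a $\delta$-tight family has gap at most $4n(n+1)\delta$. By (T2), lowering the cost of $D_a$ by many multiples of $\delta$ requires adding many elements to it. This lets us pay for exploration with newly found implications, of which only $O(n^2)$ can be in force at one time.

The subroutine $\Refine(\cL,\delta)$ halves the scale. Let $\varepsilon=\delta/(4(n+1))$. For each $a\in I(\cL)$, it runs $\Min(\cL_a,\theta_0)$ on $\cL_a=\{S\in\cL:D_a(\cL)\subset S\}$. The value reported for a play $S$ is $\delta|S|$ plus the observed cost, rounded to the nearest multiple of $\varepsilon/(8(n+1))$. Let $R_a$ be the returned set and $c_a$ its rounded observed cost. The element $a$ is \emph{discarded} if $c_a>c_0+2n\delta$. The output is
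\begin{equation}\label{eq:refine}
\cL'=\big\{S\in\cL:\ S\text{ has no discarded element, and } R_a\subset S\text{ for all }a\in S\cup\{0\}\big\},
\end{equation}
which is closed under union and intersection. If $\cL'$ is empty, the output is $\cL$. This case will arise only when $V$ has been underestimated.

\begin{lemma}[Refinement]\label{lem:refine}
Assume \eqref{eq:drift}, let each observation have error at most $V$, and let $\delta\ge32(n+1)qV$. Let $\mathcal T$ be an interval of at most $\delta/(16V)$ rounds that begins with a complete run of $\Refine(\cL,\delta)$. If $\cL$ is $2\delta$-tight throughout $\mathcal T$, then the output is $\delta$-tight throughout $\mathcal T$.
\end{lemma}

Finally, $\Probe(\cL)$ plays the sets $D_a(\cL)$, $a\in I(\cL)$, and one maximal chain of $\cL$. It rounds the observations to the nearest multiple of $V$ and returns the largest minus the smallest. This takes at most $2n+2$ plays. Algorithm~\ref{alg:main} uses the result to skip scales at which the family is already tight.

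\begin{algorithm}[t]
\caption{Bandit Tracking by Nested Ring Families}\label{alg:main}
\DontPrintSemicolon
\SetKwProg{Proc}{procedure}{}{end}
\KwIn{$n$, $M$ and a drift bound $V>0$, with $q$, $\delta_j$ and $J$ as in \eqref{eq:scales}}
\While{rounds remain}{
  $r\leftarrow\Probe(2^{[n]})$\;
  $\Track(J,2^{[n]},r)$\;
}
\Proc{$\Track(j,\cL,r)$}{
  \eIf{$j=0$}{
    play $D_0(\cL)$ for $nq$ rounds\;
  }{
    \If{$r>\delta_j/(2(n+1))$}{
      $\cL\leftarrow\Refine(\cL,\delta_j)$\tcp*{local to this call}
      $r\leftarrow\Probe(\cL)$\;
    }
    $\Track(j-1,\cL,r)$\tcp*{first child}
    $r\leftarrow\Probe(\cL)$\;
    $\Track(j-1,\cL,r)$\tcp*{second child}
  }
}
\end{algorithm}

\subsection{Dynamic Regret}

\begin{theorem}[Regret linear in the drift]\label{thm:main}
Let $V>0$. For every sequence of submodular costs with values in $[-M,M]$ and drift at most $V$, and for every $N\ge0$, Algorithm~\ref{alg:main} satisfies
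\begin{equation}\label{eq:main}
\DRegret_N\le C\,n^5\log^2n\,(M+VN).
\end{equation}
This holds even if each observation carries an arbitrary error of at most $V$. The algorithm keeps $O\big(n^2\log^2n+\log(2+M/V)\big)$ bits, and its number of arithmetic operations per round is polynomial in $n$ and $\log(2+M/V)$.
\end{theorem}

The algorithm is deterministic, so \eqref{eq:main} also holds when the costs react to earlier plays. It needs neither the horizon nor the path length. Random checks remove the need to know the drift.

\begin{theorem}[Unknown drift]\label{thm:unknown}
There is a randomised polynomial-time algorithm that is given only $n$, $M$ and $N\ge1$, observes exact costs, and satisfies, for every $V\ge0$ and every sequence of drift at most $V$,
\[
\E[\DRegret_N]\le C\,n^5\log^2(nN)\,\big(M\sqrt N+VN\big).
\]
\end{theorem}

Random noise and approximately submodular costs are treated in Remark~\ref{rem:noise}.

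\subsection{Lower Bounds}

The next theorem shows that neither the rate nor the memory in Theorem~\ref{thm:main} can be substantially improved. The algorithm may be randomised, knows $n$, $M$, $V$ and $N$, and observes exact costs.

\begin{theorem}[Gain and memory]\label{thm:lower}
Let $n\ge4$ and $V>0$.

\noindent\emph{(i)} Let $V\le M/n^8$ and $N\ge n^6$. For every algorithm there is a sequence of submodular costs with values in $[-M,M]$ and drift at most $V$ such that
\[
\E[\DRegret_N]\ge\frac{n^2VN}{4096}.
\]

\noindent\emph{(ii)} Let $V\le M/(8n^2)$ and $N\ge2\sqrt{M/V}$. For every algorithm that keeps at most $n^2/32$ bits there is such a sequence, in which only a modular term varies with time, such that
\[
\E[\DRegret_N]\ge\frac{N\sqrt{MV}}{160\,n}.
\]
\end{theorem}

The algorithms of \citet{hazan2012} and \citet{farzin2026} carry at most $n+1$ numbers between plays. Item~(ii) applies to them whenever these numbers have at most $n/64$ bits each. For large $n$, this allows precision far finer than any inverse polynomial in $n$.

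\section{Illustrative Example}\label{sec:example}

We illustrate the results on a family of cut functions, which also gives both lower bounds. The discussion is analytical, and we report no simulations.

Let $n\ge4$, $m=2\lfloor n/4\rfloor$ and $K=m^2$. Then $K$ is divisible by $4$ and $n^2/16\le K\le n^2/4$. Let $\mathcal E$ be the set of the $K$ pairs $(a,b)$ with $1\le a\le m<b\le2m$. A set $S$ \emph{cuts} $(a,b)$ if $a\in S$ and $b\notin S$. Given capacities $w:\mathcal E\to[0,\infty)$, a pair $e=(a,b)$ and a demand $\lambda\ge0$, consider
\begin{equation}\label{eq:family}
f(S)=\sum_{e'\text{ cut by }S}w(e')+\lambda\big(\chi_S(b)-\chi_S(a)\big).
\end{equation}
This is a directed cut function plus a modular function, so it is submodular, and $f(\emptyset)=0$. The set $\{a\}\cup(\{m+1,\dots,2m\}\setminus\{b\})$ cuts only $e$ and costs $w(e)-\lambda$. A set that does not cut $e$ has nonnegative cost. Hence the following hold.
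\begin{enumerate}
\item[(E1)] The gap of a set is at least the total capacity it cuts, minus $\lambda$.
\item[(E2)] If $w(e)=0$, every set that does not cut $e$ has gap at least $\lambda$.
\end{enumerate}
A \emph{pulse} on $e$ of half-length $\ell$ consists of $2\ell$ rounds with fixed capacities and with demands $\lambda=V\min\{s,2\ell-s\}$, $s=1,\dots,2\ell$. These demands sum to $V\ell^2$. A succession of pulses on arbitrary pairs has drift at most $V$.

Suppose that every capacity is either $0$ or a large value $\bar w$. A pulse then asks whether $w(e)=0$. Cutting $e$ costs about $\bar w$ if the answer is no, and leaving it uncut costs $V\ell^2$ if the answer is yes. An algorithm that cannot store the $K$ answers faces this choice at most pulses. For $\ell\approx\sqrt{\bar w/V}$ it loses order $\sqrt{\bar wV}$ per round. Algorithm~\ref{alg:main} stores the answers at its coarse scales, as implications $b\in D_a(\cL)$, and follows the pulses at its fine scales. If the capacities can drift as well, each of the $K$ answers expires after $\bar w/V$ rounds and costs about $\bar w$ to renew. This is the origin of the gain $n^2$.

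\section{Conclusions and Future Work}

We showed that the minimiser of a drifting submodular function can be tracked from bandit feedback with an average error proportional to the drift and a gain polynomial in the number of elements. The path length of the minimiser plays no role. The linear rate is optimal, and the memory needed to attain it is quadratic up to logarithms.

The main limitation is the gap between the lower bound $n^2$ and the upper bound $n^5\log^2n$ on the gain. In particular, Theorem~\ref{thm:main} is informative only when $V$ is below $M/(n^5\log^2n)$. Two steps look wasteful. Each refinement solves up to $n+1$ separate problems, and every play is charged the worst gap in the current family. It would also be interesting to know which other classes of combinatorial costs admit a polynomial gain.

\appendix
\section{Proofs of the main results}\label{app:proof}

The statements are proved in the order in which they appear.

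\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The function $\gap_k$ is submodular and nonnegative, so $\gap_k(A\cup B)\le\gap_k(A)+\gap_k(B)$. Since $S$ is a union of sets $D_a(\cL)$, item~(i) follows.

For item~(ii), suppose that the atom $A_l\setminus A_{l-1}$ lies in $S$. Submodularity applied to $S\cap A_l$ and $A_{l-1}$ gives
\[
F(S\cap A_l)-F(S\cap A_{l-1})\ge F(A_l)-F(A_{l-1}).
\]
Otherwise the atom is disjoint from $S$ and the left-hand side is zero. Summing over $l$ proves the claim, because $S\cap A_0=A_0$ and $S\cap A_d=S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
If $\cL$ has one member, we play and return it. Otherwise let $d\in[n]$ be the number of atoms. Write $i\preceq i'$ if every member containing atom $i'$ contains atom $i$, and number the atoms so that $i\preceq i'$ implies $i\le i'$. In this proof $\chi_S\in\{0,1\}^d$ indicates the atoms of $S\in\cL$. Let
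\[
P=\{x\in[0,1]^d:\ x(i)\ge x(i')\text{ whenever } i\preceq i'\}.
\]
It contains the ball $Y_0$ of radius $1/(2n+2)$ around the point with coordinates $1-i/(d+1)$.

For $x\in P$, sort the atoms by decreasing coordinate, breaking ties by increasing index. Adding them in this order to $D_0(\cL)$ gives a maximal chain $A_0\subsetneq\dots\subsetneq A_d$ in $\cL$, and $x$ is a convex combination of the vectors $\chi_{A_l}$. Let $g$ assign $F(A_l)-F(A_{l-1})$ to the atom $A_l\setminus A_{l-1}$, and put $\Gamma(y)=F(A_0)+\inner gy$. Since $\Gamma(\chi_{A_l})=F(A_l)$, and by Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:affine}
\Gamma(x)\ge\min_lF(A_l),\qquad \Gamma(\chi_S)\le F(S)\ \ (S\in\cL),\qquad \Gamma(y)\le\max_\cL F\ \ (y\in P).
\end{equation}

We run the procedure of Lemma~\ref{lem:vaidya} with $\rho=\theta/(2n+2)$. To a proposal outside $P$ we reply with the outer normal of a violated constraint, which cuts off no point of $P$. For a proposal $x\in P$ we play its chain and reply with the vector $\tilde g$, formed like $g$ from the reported values. If $\tilde g=0$, we stop. There are $O(n\log(n/\theta))$ proposals, and each needs at most $n+1$ plays.

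Let $S^\ast$ minimise $F$ on $\cL$. The ball $Y=(1-\theta)\chi_{S^\ast}+\theta Y_0$ lies in $P$ and has radius $\rho$. Whichever way the run ends, there are a proposal $x\in P$ and a point $y\in Y$ with $\inner{\tilde g}{y-x}\ge0$. Each coordinate of $\tilde g-g$ is at most $2\eta$ in absolute value. By \eqref{eq:affine}, the chain of this proposal satisfies
\[
\min_lF(A_l)\le\Gamma(x)\le\Gamma(y)+2n\eta\le(1-\theta)\min_\cL F+\theta\max_\cL F+2n\eta .
\]
Choosing the set with the smallest reported value loses at most a further $2\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $f$ be the cost in the first round of $\mathcal T$, and put $F(S)=f(S)+\delta|S|$. Then $|f_k-f|\le\delta/16$ for $k\in\mathcal T$, and $qV\le\varepsilon/8$. We first show that
\begin{equation}\label{eq:Ra}
F(R_a)\le\min_{\cL_a}F+\varepsilon,\qquad |c_a-f(R_a)|\le\varepsilon\qquad\text{for all }a\in I(\cL).
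\end{equation}
Suppose that the run of $\Min$ for $a$ starts in round $t$. Its reported values are within $\eta=QV+\varepsilon/(16(n+1))$ of the submodular function $f_t+\delta|\cdot|$. Since $\cL$ is $2\delta$-tight, this function varies on $\cL$ by at most $8n(n+1)\delta+n\delta\le9(n+1)^2\delta$. By Lemma~\ref{lem:min}, the set $R_a$ minimises it on $\cL_a$ up to $\varepsilon/4+2qV+\varepsilon/8$. Replacing $f_t$ by $f$ adds at most $2qV$, and the total is at most $\varepsilon$. Moreover, $|c_a-f(R_a)|\le\eta+qV\le\varepsilon$. This proves \eqref{eq:Ra}.

\emph{Property (T1).} Let $S$ minimise $f_k$ for some $k\in\mathcal T$. Then $S\in\cL$ and $f(S)\le\min f+\delta/8$. Let $a\in S\cup\{0\}$ and suppose that $R_a\not\subset S$. Then $R_a\cap S$ is a member of $\cL_a$ with fewer elements than $R_a$, so \eqref{eq:Ra} gives $f(R_a\cap S)\ge f(R_a)+\delta-\varepsilon$. By submodularity,
\[
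f(R_a\cup S)\le f(S)+f(R_a)-f(R_a\cap S)\le f(S)-\delta+\varepsilon<\min f,
\]
which is impossible. Hence $R_a\subset S$. Furthermore, by \eqref{eq:Ra},
\[
c_a\le f(S)+n\delta+2\varepsilon\le f(R_0)+\delta/8+n\delta+2\varepsilon\le c_0+2n\delta,
\]
so $a$ is not discarded. Thus $S\in\cL'$, and in particular $\cL'$ is nonempty.

\emph{Property (T2).} Let $a\in I(\cL')$ and $D=D_a(\cL')$. Start from $A=R_a$. As long as some $b\in A\cup\{0\}$ has $R_b\not\subset A$, replace $A$ by $A\cup R_b$. By \eqref{eq:refine}, every set so obtained lies in $D$. The process stops after at most $n$ steps at a member of $\cL'$ that contains $R_a$, and this member must be $D$. In each step $A\cap R_b\in\cL_b$, so
\[
F(A\cup R_b)\le F(A)+F(R_b)-F(A\cap R_b)\le F(A)+\varepsilon .
\]
Consequently
\begin{equation}\label{eq:closure}
F(D)\le F(R_a)+n\varepsilon\le\min_{\cL_a}F+\delta/4 .
\end{equation}
If $S\in\cL'$ strictly contains $D$ and $k\in\mathcal T$, it follows that
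\[
f_k(D)\le f_k(S)+\delta|S\setminus D|+\delta/4+\delta/8\le f_k(S)+2\delta|S\setminus D|.
\]
The case $S=D$ is trivial.

\emph{Property (T3).} Since $|D|\ge|R_a|$, \eqref{eq:closure} gives $f(D)\le f(R_a)+n\varepsilon$. Since $a$ is not discarded, $f(R_a)\le f(R_0)+2n\delta+2\varepsilon$. Since $\cL_0=\cL$ contains a minimiser of $f$, we have $f(R_0)\le\min f+n\delta+\varepsilon$. Together these give
\[
\gap_k(D)\le3n\delta+(n+3)\varepsilon+\delta/8\le4n\delta\qquad\text{for }k\in\mathcal T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $J=1$, the regret is at most $2M(N+1)\le2M+\delta_1N$, which gives \eqref{eq:main}. For the regret bound we may therefore assume that $J\ge2$, so that $\delta_J<4M$ and $V\le M$. We refer to an execution of $\Track(j,\cdot,\cdot)$ as a \emph{call of level $j$}, and to a call of level $0$ as a \emph{leaf}.

\emph{Step 1: lengths.} A leaf lasts $nq$ rounds. Any other call consists of its two children and at most $(n+1)Q+4n+4\le q$ further plays. By induction, the number $|u|$ of rounds in a call $u$ of level $j$ satisfies
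\begin{equation}\label{eq:length}
\frac{\delta_j}{32V}\le2^jnq\le|u|\le2^j(n+1)q-q=\frac{\delta_j}{16V}-q .
\end{equation}
Gaps are nonnegative, so we may continue until the last call of level $J$ is complete. The total number of rounds $\Lambda$ then satisfies $V\Lambda\le V(N+1)+\delta_J/16\le VN+2M$.

\emph{Step 2: tightness.} We claim that the input $\cL$ of every call of level $j$ is $\delta_{j+1}$-tight throughout that call. For $j=J$ this holds because all gaps are at most $2M\le\delta_J$. Assume the claim for a call $u$ of level $j\ge1$ with first round $t$. We show that the family passed to its children is $\delta_j$-tight throughout $u$.

The argument $r$ comes from a probe of $\cL$ that occupied at most $2n+2$ rounds immediately before $t$. Let $r^\ast$ be the largest minus the smallest value of $f_t$ on the probed sets. Drift, observation errors and rounding give
\[
|r-r^\ast|\le(4n+8)V\le\frac{\delta_j}{4(n+1)} .
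\]
If $u$ refines, then Lemma~\ref{lem:refine} and \eqref{eq:length} give the required tightness. In this case Lemma~\ref{lem:basic}(i) also gives
\begin{equation}\label{eq:hlower}
h(u):=h_t(\cL)\ge r^\ast\ge\frac{\delta_j}{4(n+1)} .
\end{equation}
If $u$ does not refine, then $r^\ast\le\delta_j/(n+1)$. By (T1) and Lemma~\ref{lem:basic}(ii), applied to the probed chain, $\min f_t\ge f_t(D_0(\cL))-nr^\ast$. Hence $\gap_t(D_a(\cL))\le(n+1)r^\ast\le\delta_j$ for all $a\in I(\cL)$. These gaps stay below $2\delta_j$ throughout $u$, which implies (T2) and (T3) at scale $\delta_j$. The claim follows.

\emph{Step 3: the cost of the plays.} Each probe is followed immediately by a refinement of the same family or by a leaf with the same family. A refinement in a call $u$, together with the probe before it, makes at most $q$ plays. They lie in the input of $u$ and within $q$ rounds of its start. By Lemma~\ref{lem:basic}(i), each has gap at most $h(u)+2qV$.

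By Step~2, each play in a leaf has gap at most $4n\delta_1$. Each play of the probe before a leaf has gap at most $4n(n+1)\delta_1+2qV$. There are at most $\Lambda/(nq)$ leaves, and $nq\ge2(n+1)^2$. Therefore
\begin{equation}\label{eq:split}
\DRegret_N\le q\sum_{u\text{ refines}}h(u)+(8n\delta_1+2qV)\Lambda
= q\sum_{u\text{ refines}}h(u)+O(n^2qV\Lambda).
\end{equation}

\emph{Step 4: amortisation.} For a ring family $\cL$, let $\kappa(\cL)=\sum_{a=0}^n\kappa_a(\cL)$, where $\kappa_a(\cL)=|D_a(\cL)|$ for $a\in I(\cL)$ and $\kappa_a(\cL)=2n$ otherwise. Each $\kappa_a$ is nondecreasing as the family shrinks, and $0\le\kappa\le2n(n+1)$. If $\cL$ is $\delta$-tight in round $k$ and $\cL'\subset\cL$ is a ring family, then
\begin{equation}\label{eq:telescope}
h_k(\cL)\le h_k(\cL')+4\delta\big(\kappa(\cL')-\kappa(\cL)\big).
\end{equation}
Indeed, for $a\in I(\cL')$ we apply (T2) with $S=D_a(\cL')$. For $a\in I(\cL)\setminus I(\cL')$ we apply (T3) and note that $\kappa_a$ rises by at least $n$.

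For a call $v$ of level $j(v)\ge1$, let $s(v)\ge0$ be the increase in $\kappa$ from its input to the family passed to its children. The calls in progress in any one round are nested, so their values $s(v)$ telescope and sum to at most $2n(n+1)$. With \eqref{eq:length}, this gives
\begin{equation}\label{eq:budget}
\sum_v\delta_{j(v)}s(v)\le32V\sum_v|v|\,s(v)\le64\,n(n+1)V\Lambda .
\end{equation}

Let $p_0=\lceil\log_2(64(n+1)^3)\rceil$. Fix a refining call $u$ of level $j$, and let $p=\min\{j,p_0\}$. Put $u_0=u$, let $u_{i+1}$ be the first child of $u_i$, and let $\cL^{i}$ be the input of $u_i$. The first round $k$ of $u_p$ lies in all of $u_0,\dots,u_p$, and it comes at most $pq$ rounds after the start of $u$. By Step~2, each $\cL^i$ is $\delta_{j-i+1}$-tight in round $k$. Applying \eqref{eq:telescope} $p$ times gives
\[
h(u)\le2(n+1)p_0qV+h_k(\cL^{0})\le\frac{p_0\delta_1}{16}+8\sum_{i=0}^{p-1}\delta_{j(u_i)}s(u_i)+h_k(\cL^{p}).
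\]
By (T3), $h_k(\cL^p)\le4n(n+1)\delta_{j-p+1}$. If $p=j$, this bound is $4n(n+1)\delta_1$. If $p=p_0$, it is at most $\delta_j/(8(n+1))$, and hence at most $h(u)/2$ by \eqref{eq:hlower}. In both cases
\[
h(u)\le16\sum_{i=0}^{p-1}\delta_{j(u_i)}s(u_i)+O(n^2\delta_1).
\]
A given call appears in this sum for at most $p_0$ choices of $u$. There are fewer refining calls than leaves, and $\delta_1\le64nqV$. Summing over $u$ and using \eqref{eq:budget}, we obtain
\[
\sum_{u\text{ refines}}h(u)=O(p_0n^2V\Lambda)+O\Big(n^2\delta_1\frac{\Lambda}{nq}\Big)=O(n^2\log n\;V\Lambda).
\]
Since $q=O(n^3\log n)$ and $V\Lambda\le VN+2M$, substitution into \eqref{eq:split} proves \eqref{eq:main}.

\emph{Step 5: memory and time.} A ring family is determined by which of the $O(n^2)$ statements ``$a\notin I(\cL)$'' and ``$a\notin I(\cL)$ or $b\in D_a(\cL)$'' hold. Along the current recursion path, a statement that becomes true stays true, so the path has $O(n^2)$ distinct families. We store for each statement the first of these families in which it holds, using $O(n^2\log n)$ bits in total. A further $O(1)$ bits per level record the position in the call and whether the family changed. There are $O(\log(2+M/V))$ levels.

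A refinement stores the sets $R_a$, the discarded elements and $c_0$, which it computes first. A run of $\Min$ is deterministic and can be replayed in each round from its at most $Q$ rounded observations. By Step~2, these differ from the first one by polynomially many rounding units. They therefore need $O(Q\log n+\log(2+M/V))$ bits. A probe stores two rounded values and a counter, and a leaf stores a counter. This gives the stated memory. The replay and the computation of \eqref{eq:refine} by transitive closure take polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Let $G=Cn^5\log^2n$ be the factor in \eqref{eq:main}, and let $B=\lceil\sqrt{N+1}\rceil$. Let $Q'=O(n^2\log(nN))$ bound the number of plays of $\Min(2^{[n]},1/B)$, and put $G'=G+(2n+3)Q'+2$.

The algorithm proceeds in stages $i=0,1,\dots$, and stage $i$ uses the guess $V_i=2^iM/B$. A stage consists of episodes. In each episode we draw $U$ uniformly from $[B]$ and run a fresh copy of Algorithm~\ref{alg:main} with drift bound $V_i$ for $U$ rounds. Let $k$ be the last of these rounds. We then run $\Min(2^{[n]},1/B)$ on the observed costs. With $c$ the smallest cost that it observes, we record $X=\max\{0,f_k(S_k)-c\}\le2M$. The stage ends when the sum of its values $X$ exceeds $16G'2^iM$.

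Lemma~\ref{lem:min}, with $F=f_k$ and $\eta=Q'V$, shows that
\[
|X-\gap_k(S_k)|\le\xi:=2M/B+(2n+3)Q'V .
\]
Condition on the history before an episode, and let $W$ be the regret that its copy of Algorithm~\ref{alg:main} would incur in $B$ rounds. This number is determined by the history, because the costs are fixed and the copy is deterministic. Since $U$ is uniform, the conditional mean of $X$ is within $\xi$ of $W/B$. The regret of the episode is at most $W+2MQ'$.

The values $U$ of the episodes that start by round $N$ sum to at most $B^2+B$, and $\E[U]=(B+1)/2$. By Wald's identity, the expected number of these episodes is at most $2B$. The same bound holds for the remaining episodes, conditionally on the history at the start of any stage. Summing over the episodes,
\begin{equation}\label{eq:audit}
\E[\DRegret_N]\le B\,\E\Big[\sum X\Big]+2B\,(B\xi+2MQ').
\end{equation}

Let $i^\ast$ be the least index with $V_{i^\ast}\ge V$, so that $2^{i^\ast}M\le M+2VB$. In a stage $i\ge i^\ast$, Theorem~\ref{thm:main} gives $W\le2G2^iM$, and $B\xi\le(G'-G)2^iM$. Each $X$ then has conditional mean at most $2G'2^iM/B$, and the expected sum over the stage is at most $4G'2^iM$. By Markov's inequality, such a stage, once reached, ends with probability at most $1/4$. The sum of $2^i$ over the stages reached therefore has expectation at most $3\cdot2^{i^\ast}$. Stage $i$ contributes at most $16G'2^iM+2M$ to $\sum X$, so $\E[\sum X]=O(G'(M+VB))$. Now \eqref{eq:audit} gives $\E[\DRegret_N]=O(G'(MB+VB^2))$, as claimed.
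\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts we draw a random sequence of functions of the form \eqref{eq:family}, independently of the algorithm's seed. We fix the seed and bound the expected regret over the sequence. Averaging over the seed then shows that some fixed sequence attains the bound.

\emph{Item (i).} Let $\bar w=K^3V$. We divide time into epochs of $4K^3$ rounds, each of which starts with all capacities equal to $\bar w$ and zero demand. For each epoch we draw $e^\ast\in\mathcal E$ uniformly and independently. In the first $K^3$ rounds, $w(e^\ast)$ falls to $0$ in steps of $V$. Next, each of the $K$ pairs receives a pulse of half-length $K^2$, in a fixed order. In the last $K^3$ rounds, $w(e^\ast)$ returns to $\bar w$. The drift is at most $V$, the demands are at most $K^2V\le\bar w/2$, and all values are bounded by $2K^4V\le M$.

Condition on the history before an epoch. Consider the \emph{reference run} of the algorithm on this epoch, with the same pulses but with all capacities held at $\bar w$. Let $\mathcal X$ be the set of pairs that it cuts, ordered by the round in which they are first cut, with ties broken in a fixed way. This ordered set does not depend on $e^\ast$. The actual run makes the same plays up to and including the first round in which $e^\ast$ is cut.

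If $|\mathcal X|\le K/2$, then $e^\ast\notin\mathcal X$ with probability at least $1/2$. In that event $e^\ast$ is never cut, and by (E2) its pulse causes regret at least $K^4V$.

If $|\mathcal X|>K/2$, then with probability at least $1/4$ the pair $e^\ast$ lies in $\mathcal X$ and is preceded by at least $K/4$ other pairs. The actual run cuts all of these. By (E1), a play that cuts $l\ge1$ pairs other than $e^\ast$ has gap at least $l\bar w/2$. The regret is therefore at least $K\bar w/8=K^4V/8$.

In either case the epoch has expected regret at least $K^4V/32$. Since $N\ge4K^3$, there are at least $N/(8K^3)$ complete epochs. The total is at least $KVN/256\ge n^2VN/4096$.

\emph{Item (ii).} Let $\bar w=M/(2K)$ and $\ell=\lceil\sqrt{\bar w/V}\rceil$. Then $\bar w\ge2M/n^2\ge16V$, so $\ell\le2\sqrt{\bar w/V}$ and $V\ell\le\bar w/2$. Draw $Z$ uniformly from $\{0,1\}^{\mathcal E}$, and fix the capacities $w(e)=\bar wZ_e$ for all rounds. The sequence consists of pulses of half-length $\ell$ on independent, uniformly random pairs. All values are bounded by $K\bar w+\bar w/2\le M$.

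Consider one pulse, and condition on the pairs of the earlier pulses. The state $\zeta$ at its start is a function of $Z$ that takes at most $2^{K/2}$ values, because $n^2/32\le K/2$. For each $e\in\mathcal E$, simulate the algorithm from $\zeta$ through a pulse on $e$ with all capacities zero. Put $\hat Z_e=0$ if this simulation ever cuts $e$, and $\hat Z_e=1$ otherwise. Then $\hat Z$ is a function of $\zeta$.

Suppose that the pulse is on a pair $e$ with $\hat Z_e\ne Z_e$. We claim that it causes regret at least $\bar w/2$. If some play cuts a pair of positive capacity, this follows from (E1). Otherwise all observations, and hence all plays, agree with the simulation. In that case $Z_e=1$ would mean that $e$ is never cut, and so $\hat Z_e=1$. Hence $Z_e=0$ and $\hat Z_e=1$, and (E2) gives regret at least $V\ell^2\ge\bar w$. This proves the claim.

Let $\pi$ be the average over $e\in\mathcal E$ of $\Pr[\hat Z_e\ne Z_e]$. Write $H$ for entropy in bits and $H_2$ for the binary entropy function. Subadditivity, Fano's inequality and the concavity of $H_2$ give
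\[
K/2\le H(Z\mid\zeta)\le\sum_{e\in\mathcal E}H(Z_e\mid\zeta)\le K\,H_2(\pi).
\]
Since $H_2(1/10)<1/2$, we have $\pi\ge1/10$. The pair of the current pulse is uniform and independent of $Z$, so the pulse has expected regret at least $\bar w/20$. Since $N\ge2\sqrt{M/V}\ge2\ell$, there are at least $N/(4\ell)$ complete pulses. The total is at least
\[
\frac{N\bar w}{80\,\ell}\ge\frac{N\sqrt{\bar wV}}{160}\ge\frac{N\sqrt{MV}}{160\,n}.\qedhere
\]
\end{proof}

\section{Additional remarks}\label{app:rem}

The following remarks concern the assumptions of the model.

\begin{remark}[Drift within pairs of plays is not enough]\label{rem:pairs}
Let $n=1$ and $N+1=B^2$, with $B$ divisible by $4$. Split the rounds into $B$ blocks of length $B$. Let $f_k(\emptyset)=0$ and $f_k(\{1\})=M$, except in one uniformly random block, where $f_k(\{1\})=-M$. The cost never changes between rounds $2i$ and $2i+1$, and the minimiser moves at most twice.

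Fix the seed of an algorithm and consider its run with no exceptional block. If this run plays $\{1\}$ in at most $B/2$ blocks, then with probability at least $1/2$ the algorithm misses the exceptional block and loses $MB$. Otherwise, with probability at least $1/4$, it plays $\{1\}$ in at least $B/4$ blocks before the exceptional one and loses at least $MB/4$. The expected regret is thus at least $M\sqrt N/16$. Hence \eqref{eq:main} cannot hold if the drift is bounded only within pairs of plays.
\end{remark}

\begin{remark}[Approximate submodularity and noise]\label{rem:noise}
Suppose that each true cost is uniformly within $V$ of a submodular function $f_k$, and that these functions satisfy \eqref{eq:drift}. The difference can be treated as an observation error, and it changes each gap by at most $2V$. So \eqref{eq:main} still holds.

Now suppose that the observations carry independent, centred, $\sigma$-sub-Gaussian noise with $\sigma>0$, and let $N\ge2$. Repeat each play $B=\lceil(\sigma^2V^{-2}\log N)^{1/3}\rceil$ times and report the average. The block averages of the costs are submodular, have drift at most $BV$, and are within $BV$ of each cost in their block. With probability at least $1-1/N$, all averaged noise terms are $O(\sigma\sqrt{\log N/B})$. We apply Theorem~\ref{thm:main} to the blocks, with the sum of these two bounds in place of $V$. This gives
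\[
\E[\DRegret_N]\le C\,n^5\log^2n\,\Big(BM+\big(V+(\sigma^2V\log N)^{1/3}\big)N\Big).
\]
For constant $\sigma$, the exponent $1/3$ matches the two-armed lower bound of \citet{krishnamurthy2021}. As $\sigma$ decreases, the bound reduces to \eqref{eq:main}.
\end{remark}

\end{document}
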